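\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\GFM}{\mathsf{GFM}}
\newcommand{\GFG}{\mathsf{GFG}}
\newcommand{\SDP}{\mathsf{SDP}}

\title{\LARGE \bf A Classification of the B\"uchi Automata That Are Good\\ for Interval Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
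An automaton is good for a class of interval Markov decision processes (IMDPs) if taking the product with it preserves the best worst-case satisfaction probability. Two cases are understood: good-for-MDPs automata serve intervals that exclude zero, and good-for-games automata serve arbitrary intervals. Learned models lie in between. With Clopper--Pearson intervals and at least one sample per state-action pair, they are \emph{anchored}: the adversary cannot disable an observed transition, and can disable all unobserved ones. We prove that a B\"uchi automaton is good for anchored IMDPs if and only if it can be pruned to an equivalent semantically deterministic automaton. We then treat every class of IMDPs that is specified by a set of admissible interval rows. A one-step condition on supports determines exactly when the B\"uchi automata good for one class are good for another, and continuum many notions of goodness arise. Anchoring is also a complexity boundary. For prefix-independent recurrence properties, almost-sure verification is in P for B\"uchi automata and PSPACE-complete for LTL if all admissible rows are anchored; otherwise it is EXPTIME-complete and 2EXPTIME-complete, respectively. For parity automata, goodness for anchored IMDPs is decidable in exponential time, and a single admissible row of variable support already forces the deterministic parity index and a factorial blow-up in the worst case.
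\end{abstract}

\section{Introduction}
To verify a stochastic system against an $\omega$-regular objective, one translates the objective into an automaton and lets the controller resolve the automaton's nondeterminism in a product. The more nondeterminism the model tolerates, the smaller the automaton can be. Markov decision processes (MDPs) admit \emph{good-for-MDPs} (GFM) automata~\cite{gfm}, while games need \emph{good-for-games} (GFG) automata~\cite{hp,bkks}.

Bahmani, Paul, Schewe, Soudjani, and Trivedi~\cite{source} asked which automata are good for interval MDPs (IMDPs), where an adversarial nature picks the transition probabilities from intervals. They showed that GFM automata suffice for \emph{stable} IMDPs, in which nature cannot change the transition graph. They also showed that the class of all IMDPs needs GFG automata, because it contains all games. Other work on $\omega$-regular objectives for these models starts from a deterministic automaton or a parity condition~\cite{dutreix,asadi}. We determine what lies between the two cases of~\cite{source}.

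\smallskip
\noindent\textbf{Learned IMDPs.}
Suppose that each state-action pair has been sampled at least once, and that each candidate successor receives a Clopper--Pearson interval~\cite{cp,odds}. An observed successor gets a positive lower bound. An unobserved one cannot be ruled out and gets an interval $[0,u]$ with $u>0$. The model is therefore unstable as soon as one candidate is unobserved. Yet nature is much weaker than a player in a game: every feasible distribution contains the observed transitions, and the empirical distribution contains nothing else. We call models with such a least support \emph{anchored}. The encoding of games by intervals $[0,1]$ is not anchored, so it does not tell us which automata these models need.

\smallskip
\noindent\textbf{Which automata do they need?}
For B\"uchi acceptance, the answer is \emph{semantic determinism}: all choices that the automaton keeps must lead to states with the same language. Abu Radi, Kupferman, and Leshkowitz~\cite{hierarchy} showed that semantically deterministic B\"uchi automata are GFM and that the converse fails. These automata can be exponentially smaller than GFG automata~\cite{sd}. Related work studies random resolution of nondeterminism~\cite{hpt} and small GFM automata for formulas $\mathbf{GF}\varphi$~\cite{weinhuber}. Our result identifies a class of models for which semantic determinism is, up to pruning, necessary as well as sufficient.

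\smallskip
\noindent\textbf{Contributions.}
A class of IMDPs is given by a set of admissible \emph{rows}, that is, interval vectors, and always includes the MDPs. As in~\cite{source}, nature may depend on the history.
\begin{enumerate}
\item A B\"uchi automaton is good for anchored IMDPs exactly when it is semantically deterministic by pruning (Theorem~\ref{thm:sd}). Deciding this is PSPACE-complete. For parity automata, goodness for anchored IMDPs is in EXPTIME (Theorem~\ref{thm:decide}).
\item For any two sets of rows, we give a necessary and sufficient one-step condition for the B\"uchi automata good for the first to be good for the second (Theorem~\ref{thm:class}). It tells exactly when each of the three classes of automata above is the right one, and it yields continuum many others (Corollary~\ref{cor:bound}).
\item Recurrence properties can be verified on anchored IMDPs with the subset construction alone, and even that is unnecessary for prefix-independent ones (Theorem~\ref{thm:algo}). For the latter, admitting any one row that is not anchored raises the complexity of almost-sure verification from P to EXPTIME-complete for B\"uchi automata, and from PSPACE-complete to 2EXPTIME-complete for LTL (Theorem~\ref{thm:dich}).
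\item These savings have limits. If any unstable row is admissible, good parity automata need as many priorities as deterministic ones, and making a B\"uchi automaton with $n+3$ states good can require $n!$ states (Theorem~\ref{thm:limits}).
\end{enumerate}
The proofs of Theorems~\ref{thm:limits}, \ref{thm:decide}, and~\ref{thm:dich} are in the appendix.

\section{Preliminaries}
\begin{definition}[Rows]
A \emph{row} is a family of intervals $[l_e,u_e]\subseteq[0,1]$, indexed by a finite set $E$ of \emph{entries}, that admits a probability distribution on $E$. Such distributions are \emph{feasible}, and their supports are the \emph{supports} of the row. The set of all supports is the \emph{shape} of the row.
\end{definition}

We assume that every bound is attained by a feasible distribution and that all $u_e$ are positive. Tightening bounds and deleting entries achieves this. By convexity, a shape is closed under union and contains $E$. An entry is a \emph{must entry} if $l_e>0$, and \emph{optional} otherwise. A \emph{transversal} is a set of entries that meets every support. By compactness, the mass of a transversal is bounded away from zero over all feasible distributions. A \emph{point row} has $l_e=u_e$ for all $e$.

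\begin{definition}[IMDP]
An IMDP $\M$ has a finite set $X$ of states, an initial state, a labeling $\ell\colon X\to\Sigma$ by a finite alphabet, and a nonempty finite set of actions at each state. Each state-action pair has a row, and each entry of that row has a successor state. A \emph{chain} is an IMDP with one action per state. For a set $\R$ of rows, an \emph{$\R$-IMDP} uses only rows from $\R$. By convention, every $\R$ contains all point rows.
\end{definition}

Several entries may share a successor; this abbreviates the use of distinct copies of that state. A \emph{must-path} is an infinite sequence of states and actions that follows must entries only. A \emph{lasso} is a chain with a single infinite path. In complexity statements, all bounds are rational.

\smallskip
\noindent\textbf{Policies and nature.}
In each step a policy chooses an action, and then nature chooses a feasible distribution. Both see the history, and policies may randomize. The \emph{trace} of a path is its sequence of labels. For an $\omega$-regular $L\subseteq\Sigma^\omega$, let $\val(\M,L)$ be the supremum over policies of the infimum over natures of the probability that the trace is in $L$. We write $\M_x$ for $\M$ started in $x$.

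\smallskip
\noindent\textbf{Automata.}
Automata are nondeterministic and complete, have one initial state, and carry priorities on transitions. A run is accepting if the highest priority seen infinitely often is even. B\"uchi automata use the priorities $1$ and $2$, and transitions of priority $2$ are \emph{accepting}. We write $\A_q$ for $\A$ started in $q$, and $L_q$ for its language. The \emph{residuals} of $L$ are the languages $u^{-1}L=\{w: uw\in L\}$, and $L$ is \emph{prefix-independent} if they all equal $L$. A \emph{recurrence property} is the language of a deterministic B\"uchi automaton.

An automaton is GFG if its transitions can be chosen online so that the run is accepting on every word of its language. It is \emph{semantically deterministic} (SD) if $L_{q'}=a^{-1}L_q$ for every transition $(q,a,q')$. It is \emph{SD by pruning} if deleting states and transitions gives a complete SD automaton with the same language.

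\smallskip
\noindent\textbf{Products.}
In state $(x,q)$ of $\M\times\A$, the policy chooses an action and a transition $(q,\ell(x),q')$. Nature sees both and chooses the distribution of the next state $(x',q')$. The value $\val(\M\times\A)$ refers to the objective that the run is accepting. It is at most $\val(\M,L(\A))$.

\begin{definition}[Good automata]
$\A$ is \emph{good for $\R$} if $\val(\M\times\A)=\val(\M,L(\A))$ for every $\R$-IMDP $\M$. We write $\Good(\R)$ for the class of B\"uchi automata, over all finite alphabets, that are good for $\R$.
\end{definition}

We use three standard facts.
\begin{itemize}
\item[(F1)] An IMDP with a parity objective is a finite stochastic parity game in which nature chooses among the corners of the feasible sets. Both players have positional strategies that are optimal from every state, and whether a value is $1$ depends on the rows only through their shapes~\cite{cjh03,cjh04,source,asadi}.
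\item[(F2)] An $\omega$-regular language has finitely many residuals and is determined by its ultimately periodic words~\cite{thomas}.
\item[(F3)] Let $K\supseteq L(\B)$ be $\omega$-regular, and suppose that $\B$ is not a GFG automaton for $K$. Then there is a finite rooted vertex-labeled graph with two properties. All infinite paths from the root spell words in $K$. A player Adam who picks such a path vertex by vertex can force the run of $\B$, built online by a player Eve, to be rejecting. The graph is Adam's finite-memory winning strategy in the game where he picks letters and Eve picks transitions, with a branch for each reply of Eve~\cite{hp,bkks}.
\end{itemize}
Let $\GFM$, $\SDP$, and $\GFG$ denote the B\"uchi automata that are GFM, SD by pruning, and GFG. For point rows alone, $\Good(\R)=\GFM$ by definition. For the set of all rows, $\Good(\R)=\GFG$~\cite{source}: the graph in (F3) is a chain with intervals $[0,1]$.

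\section{What's Good for Learned IMDPs?}
\begin{definition}[Anchored IMDPs]
A row is \emph{stable} if it has exactly one support, and \emph{anchored} if it has a least support. An IMDP is anchored if all its rows are.
\end{definition}

A least support is necessarily the set of must entries, so a row is anchored exactly when $\sum_{e:\,l_e>0}u_e\ge1$. This holds for any confidence intervals that contain the empirical frequencies and give observed outcomes a positive lower bound.

We first reduce goodness to an almost-sure condition on chains. For MDPs, such a reduction is due to Schewe, Tang, and Zhanabekova~\cite{stz}.

\begin{lemma}\label{lem:chains}
A parity automaton $\A$ with language $L$ is good for $\R$ if and only if $\val(\C\times\A)=1$ for every $\R$-chain $\C$ with $\val(\C,L)=1$.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, let $\M$ be an $\R$-IMDP of positive value and $\D$ a deterministic parity automaton for $L$. Fix an optimal positional policy $\pi$ in $\M\times\D$. Let $\C$ be the resulting chain and $Z$ its set of states of value $0$.

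Redirect each entry from a state $s\notin Z$ into $Z$ to a fresh lasso, whose trace is accepted from the state that $\D$ reaches after reading the label of $s$. Such a word exists because $s$ has positive value. The new chain $\C'$ is an $\R$-chain, and $\val(\C',L)=1$. Otherwise some positional nature would produce a rejecting bottom component. That component would consist of old states outside $Z$ and use only old entries, so its states would have value $0$ in $\C$, a contradiction.

By assumption, some positional policy wins $\C'\times\A$ almost surely. In $\M\times\A$, use $\pi$ for the actions and this policy for the transitions until $Z$ is reached. Under every nature, almost every play that avoids $Z$ is accepting. The probability of avoiding $Z$ is at least $\val(\M,L)$, since $\pi$ is optimal and nature may switch to an optimal strategy on entering $Z$.
\end{proof}

\subsection{B\"uchi Automata}
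A \emph{tracker} for $L$ is a finite deterministic transition system $\T$ whose state after a word $u$ determines $u^{-1}L$. Let $V$ be the set of reachable states of $\M\times\T$. For $s=(x,t)\in V$, let $K_s$ be the residual determined by $t$, and put $v^*(s)=\val(\M_x,K_s)$.

Given $v\colon V\to[0,1]$, an action at $s$ is \emph{$v$-safe} if the expectation of $v$ at the next state is at least $v(s)$ under every feasible distribution. We call $v$ a \emph{certificate} if from every $s$ with $v(s)>0$ there is a must-path that uses only $v$-safe actions and has its trace in $K_s$.

The second part of the next lemma replaces memory by randomization, an idea from~\cite{trading}.

\begin{lemma}\label{lem:cert}
Let $L$ be $\omega$-regular.
\begin{enumerate}
\item If $\M$ is anchored, then $v^*$ is a certificate.
\item If $L$ is a recurrence property and $v$ is a certificate, then choosing uniformly among the $v$-safe actions guarantees $K_s$ with probability at least $v(s)$ from every $s$.
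\end{enumerate}
Under both hypotheses, $v^*$ is the greatest certificate.
\end{lemma}

\begin{proof}
(1) Let $v^*(s)>0$. Take a positional policy that is optimal from every state in the product with a deterministic parity automaton for $K_s$. By its Bellman equation, it uses only $v^*$-safe actions. Let nature always use the least support. Then almost all plays are must-paths, and their trace is in $K_s$ with positive probability.

(2) Every state has a $v$-safe action: any action if $v=0$ there, and otherwise the first action of the certifying path. Under the uniform policy and any nature, $v(s_0),v(s_1),\dots$ is a bounded submartingale. It therefore converges almost surely to some $v_\infty$ with $\mathbb{E}[v_\infty]\ge v(s_0)$.

Run a deterministic B\"uchi automaton $\D$ for $K_{s_0}$ along the play. In every reachable pair $(s,d)$, the language of $d$ is $K_s$. If $v(s)>0$, safe actions and must entries therefore lead from $(s,d)$ to an accepting transition of $\D$, within $|V||\D|$ steps. Whatever nature does, the play follows these steps with probability at least some fixed $\gamma>0$. By the conditional Borel--Cantelli lemma, $\D$ accepts almost surely on the event $v_\infty>0$. This event has probability at least $\mathbb{E}[v_\infty]$.
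\end{proof}

\begin{theorem}\label{thm:sd}
A B\"uchi automaton is good for anchored IMDPs if and only if it is SD by pruning.
\end{theorem}

\begin{proof}
Let $\B$ be an equivalent SD pruning of $\A$, and let $\M$ be anchored. On $\M\times\B$, put $v(x,q)=\val(\M_x,L_q)$. All transitions from $q$ on $\ell(x)$ lead to states with language $\ell(x)^{-1}L_q$. So whether a choice in the product is $v$-safe depends only on its action. If $v(x,q)>0$, Lemma~\ref{lem:cert}(1) gives a must-path from $x$ with safe actions and trace in $L_q$. An accepting run lifts it to the product. Hence $v$ is a certificate for the B\"uchi objective of $\M\times\B$, where we record the last priority in the state. Lemma~\ref{lem:cert}(2) gives
\[
\val(\M\times\A)\ge\val(\M\times\B)\ge\val(\M,L(\A)).
\]

Conversely, let $\A$ be good for anchored IMDPs, and call a state $q$ good if $\A_q$ is. Let $\B$ consist of the good states and the transitions $(q,a,q')$ between them with $L_{q'}=a^{-1}L_q$. Here $L_q$ always refers to $\A$. We show that $L(\B_q)=L_q$ for every good $q$.

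Let $w=w_0w_1\cdots\in L_q$ be ultimately periodic. Lay it out on a lasso, unrolled so that the residual $K_i=(w_0\cdots w_i)^{-1}L_q$ depends only on the position on the lasso. Call a state $r$ \emph{wrong at $i$} if $L_r\subsetneq K_i$, or if $L_r=K_i$ and $r$ is not good. For each such $r$ there is an anchored chain $\C_{i,r}$ with
\[
\val(\C_{i,r},K_i)=1\quad\text{and}\quad\val(\C_{i,r}\times\A_r)<1.
\]
In the first case, take a lasso with trace in $K_i\setminus L_r$. In the second, use Lemma~\ref{lem:chains}.

Give position $i$ one must entry that continues along the lasso, and one optional entry into each $\C_{i,r}$. The resulting chain is anchored and has value $1$ for $L_q$. Since $q$ is good, a positional policy wins its product with $\A_q$ almost surely. When nature uses no optional entry, this policy builds an accepting run on $w$. The state $r$ entered after $w_i$ satisfies $L_r\subseteq K_i$. It is not wrong at $i$, since nature could enter $\C_{i,r}$ with positive probability at that moment. So the run lies in $\B$, and (F2) gives $L(\B_q)=L_q$.

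Thus $\B$ is SD and equivalent to $\A$. It is also complete. If $a^{-1}L_q$ is nonempty, an accepting run provides an $a$-transition. Otherwise every $a$-successor has the empty language, is good, and is kept.
\end{proof}

The first half of the proof resolves the nondeterminism of $\B$ uniformly at random. This choice needs no knowledge of the model.

\begin{example}\label{ex:succinct}
Over the letters $(i,b)$ with $1\le i\le n$ and $b\in\{0,1\}$, require that for some $i$ both $(i,0)$ and $(i,1)$ occur infinitely often. An automaton can move from a waiting state to a state $i$ on $(i,0)$, and return by an accepting transition on $(i,1)$. On any letter it may also stay, or return without accepting. All $n+1$ states have the same prefix-independent language, so it is SD.

The minimal size of a GFG Rabin automaton for a Muller language is the memory number of its Zielonka tree~\cite{ccl,djw}. If the accepting sets of letters are closed under supersets, this is the number of maximal rejecting sets. Every GFG parity automaton for our language therefore has at least $2^n$ states.
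\end{example}

\subsection{Parity Automata}
Every B\"uchi automaton with $n$ states has an equivalent GFM B\"uchi automaton with $2^{O(n)}$ states~\cite{gfm}. Both the acceptance condition and the size bound are lost with the first unstable row, however narrow its intervals are.

\begin{theorem}\label{thm:limits}
Let $\R$ contain a row that is not stable.
\begin{enumerate}
\item If $\A$ is good for $\R$ and has priorities in $\{i,\dots,j\}$, then $L(\A)$ has a deterministic automaton with priorities in $\{i,\dots,j\}$. In particular, the automata in $\Good(\R)$ recognize exactly the recurrence properties.
\item For every $n\ge2$ there is a B\"uchi automaton with $n+3$ states such that every equivalent parity automaton that is good for $\R$ has at least $n!$ states.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:decide}
Deciding whether an automaton is good for anchored IMDPs is PSPACE-complete for B\"uchi automata and in EXPTIME for parity automata.
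\end{theorem}

\section{What's Good for Other Intervals?}
Goodness refers to all models and to infinite plays. For B\"uchi automata, we show that it can nevertheless be compared one row at a time.

\begin{definition}[Simulation]\label{def:sim}
Let $F$ and $F'$ be shapes on $E$ and $E'$, and let $G$ be a transversal of $F'$. We say that $F$ \emph{covers} $(F',G)$ if there are a surjection $\lambda\colon E\to E'$ and a support $U\in F$ such that
\begin{itemize}
\item[(C1)] $\lambda(S)$ meets $G$ for every $S\in F$ with $S\subseteq U$, and
\item[(C2)] for every $S'\in F'$ there is $S\in F$ with $S\subseteq U$ and $\lambda(S)\subseteq S'$.
\end{itemize}
A set $\R$ \emph{simulates} $\R'$ if, for every shape $F'$ of $\R'$ and every transversal $G$ of $F'$, some shape of $\R$ covers $(F',G)$.
\end{definition}

Think of $G$ as the entries that make progress towards the objective. Within $U$, nature cannot prevent progress, by (C1), but can avoid whatever it could avoid before, by (C2). Surjectivity keeps every old successor possible.

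\begin{theorem}\label{thm:class}
For all sets of rows $\R$ and $\R'$, we have $\Good(\R)\subseteq\Good(\R')$ if and only if $\R$ simulates $\R'$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that no shape of $\R$ covers $(F',G)$. Then $|E'|\ge2$, since otherwise a point row would cover it. We define a B\"uchi automaton $\A$ over the alphabet $E'$. Its states are $\mathsf{start}$, $\mathsf{free}$, $\mathsf{dead}$, $\mathsf{bet}_{S'}$ for $S'\in F'$, and $\mathsf{deny}_e$ for $e\in E'$.
\begin{itemize}
\item From $\mathsf{start}$ on any letter, and from $\mathsf{bet}_{S'}$ on a letter in $S'$, it may move to any $\mathsf{bet}$ or $\mathsf{deny}$ state.
\item From $\mathsf{bet}_{S'}$ on a letter outside $S'$, it moves to $\mathsf{free}$.
\item From $\mathsf{deny}_e$, it moves to $\mathsf{dead}$ on $e$, and to $\mathsf{free}$ on any other letter.
\item The states $\mathsf{free}$ and $\mathsf{dead}$ loop. The accepting transitions are the loops of $\mathsf{free}$ on letters in $G$.
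\end{itemize}
On any word, a suitable $\mathsf{deny}$ state leads to $\mathsf{free}$. So the language $L$ of $\A$ says that letters in $G$ occur infinitely often.

Consider the chain with states $E'$, each labeled by itself, in which every state has a row of $\R'$ of shape $F'$ and entry $e$ leads to state $e$. It has value $1$ for $L$, because $G$ is a transversal. In the product, nature answers $\mathsf{bet}_{S'}$ with the support $S'$, and $\mathsf{deny}_e$ with a fixed distribution of full support. A run that bets forever is rejecting, and a denial leads to $\mathsf{dead}$ with probability bounded away from zero. Hence $\A\notin\Good(\R')$.

Now let $\C$ be an $\R$-chain with $\val(\C,L)=1$ and all states reachable. Let $Z$ be the greatest set of states such that, at every $c\in Z$,
\begin{itemize}
\item[(a)] every letter labels some successor, and
\item[(b)] for each $S'\in F'$, some support leads only to states in $Z$ with labels in $S'$.
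\end{itemize}
Suppose that $Z\ne\emptyset$. Some $c\in Z$ has no support that leads only to states in $Z$ with labels outside $G$, since otherwise nature could reach $Z$ with positive probability and then avoid $G$ forever. At this $c$, let $U$ be the union of the supports that lead only into $Z$, and let $\lambda$ map each entry to the label of its successor. Then (a) gives surjectivity, (b) gives (C2), and the choice of $c$ gives (C1). This contradicts our assumption, so $Z=\emptyset$.

Thus all states can be deleted one after another, each violating (a) or (b) for the set that remains. If (a) fails, the policy denies a missing letter. Otherwise it bets on an $S'$ for which (b) fails. Every support then has an entry that leads to a label outside $S'$ or to a state deleted earlier. So the run avoids $\mathsf{dead}$, and it reaches $\mathsf{free}$ almost surely under every nature. Hence $\val(\C\times\A)=1$, and $\A\in\Good(\R)$ by Lemma~\ref{lem:chains}.

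\smallskip
\emph{Sufficiency.} Let $\R$ simulate $\R'$, and let $\A\in\Good(\R)$ have states $Q$ and language $L$. A stable shape covers only stable shapes, by surjectivity and (C2). So if all rows of $\R$ are stable, the same holds for $\R'$. All its shapes are then shapes of point rows, and (F1) and Lemma~\ref{lem:chains} finish the proof.

Otherwise, Theorem~\ref{thm:limits}(1) gives a deterministic B\"uchi automaton $\D$ for $L$. Let $\C'$ be an $\R'$-chain with $\val(\C',L)=1$. We must show $\val(\C'\times\A)=1$. We may replace $\C'$ by the reachable part of $\C'\times\D$, in which every state has value $1$.

Give a state rank $0$ if the transition of $\D$ on its label is accepting. Give an unranked state rank $k+1$ if the entries leading to rank at most $k$ form a transversal. Every state receives a rank, since nature could otherwise stay among the unranked states forever. Let $G_c$ be the set of entries of $c$ that lead to a lower rank, or all entries if $c$ has rank $0$. Choose a row of $\R$ whose shape covers the shape of $c$ together with $G_c$, by means of $\lambda_c$ and $U_c$.

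Let $N=|\C'||Q|$. We build an $\R$-chain $\C$ with states $(c,j)$ for $0\le j\le N$, which starts in the initial state of $\C'$ with $j=N$. For $j\ge1$, the state $(c,j)$ has the label of $c$ and the chosen row. If the entry $\lambda_c(e)$ leads to $c'$ in $\C'$, then $e$ leads to $(c',j)$ when $e\in U_c$, and to $(c',j-1)$ otherwise. The state $(c,0)$ starts a lasso whose trace is accepted from the $\D$-state of $c$.

By (C1), every support at a state of positive rank with $j\ge1$ has an entry that lowers the rank or the counter $j$. The counter drops only finitely often. Hence, under every nature, almost every play visits rank $0$ infinitely often or enters a lasso. Thus $\val(\C,L)=1$, and so $\val(\C\times\A)=1$.

To transfer this to $\C'$, we use the usual fixed point for almost-sure B\"uchi objectives~\cite{dah}. In the product of a chain with $\A$, let $Y_0$ contain all states. Let $Y_{i+1}$ be the least set that contains $(c,q)$ whenever some transition $(q,\ell(c),q')$ has both of the following properties:
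\begin{itemize}
\item all successors $(c',q')$ lie in $Y_i$;
\item the transition is accepting, or the entries with $(c',q')\in Y_{i+1}$ form a transversal.
\end{itemize}
The sets $Y_i$ decrease to the set of states of value $1$. Write $Y_i$ for these sets in $\C\times\A$ and $Y'_i$ for those in $\C'\times\A$. We claim that
\[
((c,j),q)\in Y_i\ \text{ and }\ j\ge i\quad\Longrightarrow\quad(c,q)\in Y'_i.
\]
This is trivial for $i=0$. For $i+1$, use an inner induction on the order in which states enter $Y_{i+1}$, and take the transition that puts $((c,j),q)$ there. All its successors lie in $Y_i$ and have counter at least $i$. Since $\lambda_c$ is surjective, all its successors in $\C'\times\A$ lie in $Y'_i$. If the transition is not accepting, let $S'$ be any support at $c$ and take $S\subseteq U_c$ from (C2). Some entry $e\in S$ leads to a state that entered $Y_{i+1}$ earlier, and this state has counter $j$. By the inner induction, $\lambda_c(e)\in S'$ leads into $Y'_{i+1}$. This proves the claim.

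The initial state of $\C'\times\A$ therefore lies in $Y'_N$. The sequence $Y'_i$ has stabilized by step $N$, so that state has value $1$.
\end{proof}

The \emph{slack} of a row is the largest number of entries that a single support omits.

\begin{corollary}\label{cor:bound}
For every set $\R$ of rows:
\begin{enumerate}
\item $\Good(\R)=\GFM$ iff all rows of $\R$ are stable.
\item $\Good(\R)\supseteq\SDP$ iff all rows of $\R$ are anchored.
\item $\Good(\R)\subseteq\SDP$ iff the slack in $\R$ is unbounded.
\item $\Good(\R)=\GFG$ iff, for every $k$, some row of $\R$ has $k$ pairwise disjoint supports.
\end{enumerate}
Moreover, continuum many classes $\Good(\R)$ lie strictly between $\GFG$ and $\SDP$.
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:class} to compare $\R$ with the point rows, the anchored rows, and all rows.

(1) Point rows cover exactly the stable shapes.

(2) One direction is Theorem~\ref{thm:sd}. If $F'$ has no least support, then $G=E'\setminus\bigcap F'$ is a transversal. If a shape with least support $S_0$ covered $(F',G)$, then (C2) would give $\lambda(S_0)\subseteq\bigcap F'$, contradicting (C1).

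(3) Let $F'$ be anchored, and choose $g\in G$ in its least support. Given a support $U$ that omits at least $|E'|$ entries, map $U$ to $g$ and the remaining entries onto $E'$. This is a cover. Conversely, take $F'$ with one must entry $g$ and $k$ optional entries. In any cover, (C2) gives a support that is mapped to $g$. By surjectivity, it omits at least $k$ entries.

(4) Given $2|E'|$ disjoint supports, assign one of them to each $g\in G$ and map it to $g$. Let $U$ be the union of these, and map the remaining entries onto $E'$. This covers $(F',G)$, because every $S'\in F'$ meets $G$. Conversely, by (C2), covering the row with $k$ intervals $[0,1]$ requires $k$ disjoint supports.

Finally, for $1\le k<n$, the supports of the row with $n$ intervals $[0,1/k]$ are the sets of size at least $k$. For $\theta\in(0,1)$, let $\R_\theta$ consist of these rows with $k/n\ge\theta$ and the point rows. Suppose that the shape for $(k,n)$ covers the shape for $(k',n')$ with some transversal. Then every set of $k'$ entries has at least $k$ preimages, and averaging over these sets gives $k/n\le k'/n'$. Hence $\R_{\theta'}$ does not simulate $\R_\theta$ when $\theta<\theta'$. The classes $\Good(\R_\theta)$ are thus pairwise distinct, and (2)--(4) place them strictly between $\GFG$ and $\SDP$.
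\end{proof}

\begin{example}
The choice of confidence interval decides which automata can be used. Clopper--Pearson rows are anchored, and their slack is unbounded when the number of unobserved candidates is. So their class is $\SDP$. Hoeffding intervals from $n$ samples have a half-width of order at least $n^{-1/2}$. If all $n$ samples differ and $n$ is large, all lower bounds are zero and any sufficiently large set of order $\sqrt n$ entries is a support. The number of disjoint supports is then unbounded, so the class is $\GFG$.
\end{example}

\section{Verification without Determinization}
A certificate asks only for the existence of paths, and any nondeterministic automaton can check that. So we need not even construct an SD automaton for the objective.

\begin{theorem}\label{thm:algo}
Let $\M$ be an anchored IMDP with states $X$, and let $\N$ be any B\"uchi automaton with $n$ states whose language $L$ is a recurrence property. Put $m=2^n|X|$, or $m=|X|$ if $L$ is known to be prefix-independent. In time polynomial in $m$ and the sizes of $\M$ and $\N$, one can
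\begin{enumerate}
\item decide whether $\val(\M,L)=1$, and
\item construct an IMDP with $O(m^2n^2)$ states and a B\"uchi objective whose value is $\val(\M,L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the subset construction of $\N$ as the tracker, and let $I_s$ be the subset stored in $s\in V$. In the prefix-independent case, use the one-state tracker, and let $I_s$ be the set of all reachable states of $\N$. In both cases $|V|\le m$ and $K_s=\bigcup_{r\in I_s}L_r$. A run that starts in $I_s$ stays in the corresponding sets along any path.

(1) Start with $Y=V$. Repeatedly delete a state $s$ from which no must-path has its trace in $K_s$ while using only actions whose successors all lie in $Y$. Each test is a B\"uchi emptiness check. The result is the greatest set whose indicator function is a certificate. Its states have value $1$ by Lemma~\ref{lem:cert}(2). Conversely, a $v^*$-safe action at a state of value $1$ has only successors of value $1$. So, by Lemma~\ref{lem:cert}(1), the indicator function of these states is a certificate.

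(2) Call a word $s_0\cdots s_k$ over $V$ a \emph{witness} if $s_k=s_0$ and $\ell(s_0)\cdots\ell(s_{k-1})$ labels a loop of $\N$ that starts in $I_{s_0}$ and contains an accepting transition. Let $L'\subseteq V^\omega$ say that every suffix contains a witness. This is a recurrence property, since a deterministic automaton can wait for a witness, accept, and restart. An automaton $\B$ with $O(mn^2)$ states can guess witnesses and abandon a guess at any time. It recognizes $L'$ from every state, so it is SD.

Fix any set of permitted actions at each state. A must-path from $s$ with trace in $K_s$ lies in $L'$, by the pigeonhole principle applied to an accepting run. Conversely, take a must-path from $s$ in $L'$, follow it up to a witness, and repeat that witness forever. This must-path uses only permitted actions, and its trace is in $K_s$. So $L$ and $L'$ have the same certificates on $V$. By Lemma~\ref{lem:cert} they have the same value, and by Theorem~\ref{thm:sd} it is the value of the product with $\B$.
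\end{proof}

The B\"uchi IMDP in (2) can be solved by existing methods~\cite{asadi}. Lemma~\ref{lem:cert}(2) then gives an optimal randomized policy that remembers only the residual. The polynomial bound in (1) holds for no larger set of rows.

\begin{theorem}\label{thm:dich}
Fix a set $\R$ of rows with rational bounds. Consider the problem whether $\val(\M,L)=1$, for an $\R$-IMDP $\M$ and a language $L$ that is promised to be a prefix-independent recurrence property. Depending on how $L$ is given, its complexity is as follows.
\begin{center}\footnotesize
\begin{tabular}{l|l|l}
 & B\"uchi automaton & LTL formula\\\hline
all rows anchored & in P & PSPACE-complete\\
otherwise & EXPTIME-complete & 2EXPTIME-complete
\end{tabular}
\end{center}
EXPTIME-hardness holds already for SD automata.
\end{theorem}

\section{Conclusion}
Between the stable and the unrestricted IMDPs of~\cite{source} lie continuum many notions of a good B\"uchi automaton, ordered by a one-step simulation between rows. Anchored rows, which Clopper--Pearson intervals produce, form the largest set of rows for which all semantically deterministic B\"uchi automata are good. They also form the largest set for which almost-sure verification of prefix-independent recurrence properties, given as B\"uchi automata, takes polynomial time.

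For parity automata we have proved decidability and lower bounds, but no structural characterization. The complexity of their goodness problem remains between PSPACE and EXPTIME. We also do not know whether Theorem~\ref{thm:class} has an analog for them.

\appendix

\subsection{Proof of Theorem~\ref{thm:limits}}
If the objective tolerates indefinite waiting, nature can wait until an attempted move succeeds. For $K\subseteq\Gamma^\omega$ and a new letter $\sharp$, let $K^\sharp$ consist of the words over $\Gamma\cup\{\sharp\}$ whose projection to $\Gamma$ is finite or in $K$.

\begin{lemma}\label{lem:wait}
Let $\A$ be good for a set $\R$ with an unstable row. Let $K$ be $\omega$-regular, $u\in\Sigma^*$, and $h\colon\Gamma\cup\{\sharp\}\to\Sigma^+$, and suppose that $u\,h(w)\in L(\A)$ iff $w\in K^\sharp$. Define an automaton $\B$ over $\Gamma$ on the states of $\A$. It has a transition $(q,c,q')$ of priority $p$ whenever, for some $k\ge1$, $\A$ has a path from $q$ to $q'$ on $h(\sharp^kc)$ with highest priority $p$. Then $\B_r$ is a GFG automaton for $K$, for some state $r$ that $\A$ reaches on $u$.
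\end{lemma}

\begin{proof}
For every such $r$, an accepting run of $\B_r$ expands to an accepting run of $\A$, so $L(\B_r)\subseteq K$. Suppose that the conclusion fails, and take a graph $H_r$ from (F3) for every $r$. Fix an unstable row of $\R$ and a support $S\subsetneq E$.

We build a chain that spells $u$ and then enters a waiting loop for the roots of the graphs $H_r$. The \emph{waiting loop} for vertices $v_1,\dots,v_m$ is a cycle that spells $h(\sharp)^m$. The last state of the $i$-th copy of $h(\sharp)$ is the $i$-th \emph{exit} and carries the unstable row. Its entries in $S$ continue along the cycle. Its other entries lead to a path that spells $h(c)$, where $c$ is the label of $v_i$, and then enters a waiting loop for the successors of $v_i$.

Every trace of this chain is in $L(\A)$. Hence some positional policy $\sigma$ wins its product with $\A$ almost surely. Let $r$ be the state that $\sigma$ reaches on $u$.

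From $\sigma$ we obtain a strategy for Eve on $H_r$ and $\B_r$. When Adam picks $v_i$, she follows $\sigma$ around the current waiting loop until some automaton state $q$ occurs at the $i$-th exit for the second time. She then follows $\sigma$ through this exit and along $h(c)$. This path consists of a stem, one full cycle, and an exit path. It gives a transition of $\B$, which she takes.

Adam has a play against this strategy whose highest recurring priority $p$ is odd. Nature imitates it round by round. It uses the support $S$ everywhere, except at the selected exit when the automaton is in $q$, where it uses a fixed distribution of full support. Each round ends almost surely. It consists of the stem, some number of copies of the cycle, and the exit path, and the number of copies is positive with a fixed positive probability. So the highest recurring priority is almost surely $p$. This contradicts the choice of $\sigma$.
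\end{proof}

\begin{proof}
(1) Let $P_{a,b}$ be the set of words over $\{a,\dots,b\}$ whose highest recurring letter is even. No GFG automaton with priorities in $\{a,\dots,b\}$ recognizes $P_{a+1,b+1}$. Indeed, feed it the last priority it produced, plus one, as the next letter. The resulting word is in the language exactly when the run is rejecting.

If $i=j$, then $L(\A)$ is empty or universal. Let $i<j$, and suppose that no deterministic automaton with priorities in $\{i,\dots,j\}$ recognizes $L(\A)$. By the characterization of the deterministic index through nested loops~\cite{wagner,nw}, there are a word $u$ and nonempty words $z_{i+1},\dots,z_{j+1}$ such that
\[
u\,z_{c_1}z_{c_2}\cdots\in L(\A)\iff c_1c_2\cdots\in P_{i+1,j+1}.
\]

If $i$ is odd, apply Lemma~\ref{lem:wait} with $K=P_{i+1,j+1}$, $h(c)=z_c$, and $h(\sharp)=z_{i+1}$. It gives a GFG automaton for $K$ with priorities in $\{i,\dots,j\}$, which is impossible.

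If $i$ is even, take $K=P_{i+2,j+1}$, $h(c)=z_c$, and $h(\sharp)=z_{i+1}^{\,n}z_{i+2}$, where $n$ is the number of states of $\A$. The path behind any reachable transition of $\B_r$ contains a loop on a power of $z_{i+1}$. Repeating that loop forever gives a word outside $L(\A)$, so the loop contains an odd priority. The reachable part of $\B_r$ therefore has priorities in $\{i+1,\dots,j\}$, which is again impossible.

(2) We use a variant of Michel's language~\cite{michel}. The letters of $\Gamma$ are the directed edges between distinct vertices in $\{1,\dots,n\}$, and $K$ says that the recurring edges contain a cycle. A B\"uchi automaton for $K^\sharp$ has a state for each vertex. It may stay there on any letter without accepting, or follow an outgoing edge that it reads by an accepting transition. It also has a waiting initial state, a state that accepts $\sharp^\omega$, and a rejecting sink.

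By Lemma~\ref{lem:wait}, a good automaton for $K^\sharp$ gives a GFG automaton for $K$ with the same states. The accepting sets of letters of $K$ are closed under supersets, and the maximal rejecting sets are the $n!$ linear orders. The bound of~\cite{ccl,djw} stated in Example~\ref{ex:succinct} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decide}}
\begin{proof}
\emph{B\"uchi automata.} By Theorem~\ref{thm:sd}, it suffices to guess a pruning and check polynomially many language equalities. This is in PSPACE.

For hardness, take a complete nondeterministic automaton on finite words with language $R\subseteq\Gamma^*$, and let $\Sigma=\Gamma\cup\{\#\}$. Let $L_1$ say that infinitely many blocks between consecutive letters $\#$ lie in $R$. Restarting the automaton at each $\#$, by an accepting transition if it is in a final state, gives an SD B\"uchi automaton for $L_1$. Let $L_2$ say that $\#$ occurs infinitely often. A new initial state chooses, on any letter, between SD automata for $\Gamma\Sigma^\omega\cup\#L_1$ and for $\#L_2$.

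In an equivalent SD pruning, one of these two successors must accept the union of both languages. This is possible only if $L_2\subseteq L_1$, and in that case deleting the second successor gives such a pruning. The inclusion holds exactly when $R=\Gamma^*$, which is PSPACE-hard to decide.

\smallskip
\emph{Parity automata.} As in~\cite{stz} for MDPs, we search for a counterexample chain with tree automata. An anchored chain is a labeled graph in which some edges, at least one per vertex, are must edges. Its supports are all sets of outgoing edges that contain the must edges. Indeed, if there is an optional entry then $\sum_e l_e<1$, so a little mass can be moved from the least support to any set of optional entries. Conversely, every such graph arises from an anchored chain.

Let $d$ be an even upper bound on the priorities of $\A$. Consider the following parity game on a chain $\C$. At $(c,q)$, Eve picks a transition on $\ell(c)$ and emits its priority. Adam picks an even number $k$ with $0\le k\le d$. Then Eve either
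\begin{itemize}
\item emits $k$ and lets Adam choose any outgoing edge, or
\item if $k<d$, emits $k+1$ and chooses a must edge herself.
\end{itemize}
We claim that Eve wins exactly when $\val(\C\times\A)=1$. By the reduction of almost-sure stochastic parity games to parity games~\cite{cjh03}, this holds for the variant in which Adam also picks a support together with $k$, and the player who chooses the edge picks it from that support.

A winning strategy of Eve in our game also wins the variant. Suppose instead that Adam wins our game and would choose the edge $e$ if allowed to. In the variant, he picks the support that consists of $e$ and the must edges. Eve's only new option is to take $e$ with priority $k+1$ instead of $k$. Replacing occurrences of an even $k$ by $k+1$ never turns a losing play for her into a winning one. This proves the claim.

The game is the acceptance game of an alternating parity automaton on graphs with polynomially many states. Let $\D$ be a deterministic parity automaton for $L(\A)$, with exponentially many states and polynomially many priorities. After taking the product with $\D$, we may label each vertex by the priority of the corresponding step of $\D$. The same game, played with these priorities, expresses $\val(\C,L(\A))=1$ with polynomially many states. Let $\mathcal W$ be the conjunction of this automaton with the dual of the first. By Lemma~\ref{lem:chains}, $\A$ is not good exactly when $\mathcal W$ accepts some finite graph whose priority labels agree with $\D$ along all paths.

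If there is such a graph, fix a positional winning strategy in its acceptance game. At each vertex, keep one must edge and the polynomially many edges that the strategy chooses. The strategy still wins, since only its opponent has lost moves. We may therefore work with trees of polynomially bounded degree.

Convert $\mathcal W$ into a nondeterministic parity tree automaton with exponentially many states and polynomially many priorities~\cite{ms}. Take its product with $\D$ to check the labels, and check that every node has a must edge. Emptiness of the result is decidable in exponential time. If it is nonempty, it accepts a regular tree~\cite{thomas}, which is the unfolding of a finite counterexample chain.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}
\begin{proof}
\emph{Upper bounds.} For anchored rows and B\"uchi automata, use Theorem~\ref{thm:algo}(1). For an LTL formula, the same algorithm asks polynomially many times whether a finite graph has a path that satisfies the formula, which is in PSPACE. The upper bounds for arbitrary rows are in~\cite{source}.

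\smallskip
\emph{Episode games.} Consider a labeled game graph in which Adam's vertices have two successors. The start vertex is the only one labeled $\#$, and Eve can end an \emph{episode} through a vertex labeled $\dashv$ that returns to the start. Let $R$ be a regular set of complete episodes, each a word from $\#$ to the next $\dashv$ without a further $\#$. Either Eve can force an episode in $R$ within a bounded number of steps, or Adam can prevent every such episode.

Deciding which case holds is EXPTIME-hard when $R$ is given by a nondeterministic finite automaton. Take an alternating polynomial-space machine with binary branching whose computations all halt, and let halting configurations repeat. Adam writes configurations of fixed length, bit by bit. After each one, Eve may end the episode. Otherwise both players write a bit, and the bit of the player who owns the configuration selects the next move. Let $R$ contain the episodes with a mistake by Adam or with an accepting configuration. An automaton of polynomial size guesses where this happens. Eve wins exactly when the machine accepts.

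The problem is 2EXPTIME-hard when $R$ is given by an LTL formula $\varphi$ that holds exactly where an episode in $R$ starts. Indeed, synthesis for LTL on finite traces is 2EXPTIME-hard~\cite{dgv15}. Let the players write each valuation bit by bit after a separator, and relativize the temporal operators to the separators before the next $\dashv$. Add the conjunct that $\dashv$ comes before the next $\#$. The graph and the formula have polynomial size.

In both cases, let $L$ say that infinitely many episodes are in $R$. This is a prefix-independent recurrence property. In the first case it has an SD B\"uchi automaton of polynomial size, which restarts at every $\#$. In the second it is $\mathbf{GF}\varphi$. If Eve owns all vertices, the game is an MDP, and PSPACE-hardness for LTL follows from satisfiability on finite traces~\cite{dgv13}.

\smallskip
\emph{Simulating Adam.} A row that is not anchored has two distinct minimal supports $S_1$ and $S_2$. Place it at every vertex of Adam. Entries in $S_1\cap S_2$ abort the episode and return directly to the start. Entries in $S_2\setminus S_1$ lead to his second successor, and all other entries lead to his first.

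By minimality, no support is contained in $S_1\cap S_2$. So each step avoids an abort with probability at least some fixed $\gamma>0$. If Eve wins the game within $N$ steps, each episode therefore lies in $R$ with conditional probability at least $\gamma^N$, and the value for $L$ is $1$. If Adam wins, nature uses $S_1$ or $S_2$ according to his strategy. Every episode then follows that strategy until it ends or is aborted. None lies in $R$, and the value is $0$.
\end{proof}

\end{document}
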